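# Optimal Iteration Complexity for Distributed Learning with Adaptive Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations distributed stochastic gradient methods (SGM) need to reach the optimal rate in nonparametric regression over a reproducing kernel Hilbert space (RKHS). Each machine may choose its step-sizes and mini-batch sizes by an arbitrary rule that knows the marginal distribution, the local data and the past trajectory. Suppose that each machine holds $n$ of the $N$ samples, that mini-batches have size at most $b\le n/\mathrm{polylog}\,N$, and that the regularity and capacity exponents are $\zeta$ and $\gamma$. We show that every rule needs
$$n/b+\sqrt{n/b}\;N^{1/(4\zeta+2\gamma)}$$
iterations, up to a logarithmic factor. We then construct a schedule, fixed in advance, that attains the optimal rate within this number of iterations and a constant number of passes. The lower bound is caused by sampling: with exact gradients, data-dependent step-sizes are polynomially faster.

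## 1 Introduction

In nonparametric regression, a learner receives $N$ independent input-output pairs and estimates the conditional mean of the output. Kernel methods look for the estimate in an RKHS. Their accuracy is governed by the regularity $\zeta$ of the regression function and the capacity $\gamma$ of the space, and the optimal rate is $N^{-2\zeta/(2\zeta+\gamma)}$ (Caponnetto and De Vito, 2007).

Reaching this rate cheaply is a separate problem. Lin and Cevher (2018) combine two devices for it. They split the sample among $m$ machines, run multi-pass SGM (Lin and Rosasco, 2017) on each part, and average the outputs. For $\zeta\le1$ and moderate $m$, they give four choices of a constant step-size and a constant mini-batch size that attain the optimal rate up to a logarithm. The shortest run has $N^{1/(2\zeta+\gamma)}\log N$ iterations, and the cheapest makes $N^{(1-\gamma)/(2\zeta+\gamma)}$ passes. All their parameters are fixed in advance, and they leave data-driven tuning as a further question.

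In this paper, we ask how far *any* tuning can improve these costs. We allow step-sizes of any magnitude and sign, and mini-batches of varying size. Both may be recomputed before each iteration, at no charge, from everything the machine knows.

The classical lower bound for gradient methods does not answer this question. It fixes the step-sizes and then places an eigenvalue where the residual polynomial is large. Our rules know the eigenvalues, and the capacity assumption says that few of them are large. A rule can therefore try to eliminate them one at a time, as the conjugate gradient method does. We show that this succeeds with exact gradients and fails with mini-batches.

Our contributions are the following.

- We prove a lower bound on the number of iterations of distributed SGM that holds for every adaptive rule, even when the kernel and the marginal distribution are known (Theorem 1).
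- We match it up to a logarithmic factor by a schedule fixed in advance (Theorem 2). The schedule uses no momentum, makes $O(1)$ passes and has no logarithm in its rate. With large mini-batches it needs $O(N^{1/(4\zeta+2\gamma)})$ iterations, essentially the square root of the count of Lin and Cevher.
- We show that the lower bound is false, by a power of $N$, for distributed gradient methods (GM) with exact local gradients (Theorem 3).

Section 2 describes the setting. Sections 3 and 4 state the results for SGM and GM, and Section 5 compares them with related work. Section 6 proves the lower bound. The upper bounds are proved in the appendix.

## 2 Supervised Learning Problems

A *problem* consists of a compact metric space $X$, a continuous kernel $K$ on $X$ with RKHS $H$, and a probability measure $\rho$ on $X\times\mathbb R$. We write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E[y\mid x]$. The *risk* of an estimator $f$ is $\mathbb E\|f-f_\rho\|_\rho^2$.

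Let $K_x=K(x,\cdot)$. Let $\mathcal L$ be the integral operator of $K$ on $L^2(\rho_X)$, and let $\mathcal T=\mathbb E[K_x\otimes K_x]$. Fix $\zeta>0$ and $\gamma\in(0,1]$ with $2\zeta+\gamma>1$. The class $\mathcal P$ consists of the problems satisfying the following assumptions.

**Assumption 1.** $K(x,x)\le1$, $\mathbb E[y^2\mid x]\le1$ and $\|\mathcal L\|\ge1/2$.

**Assumption 2.** $\|\mathcal L^{-\zeta}f_\rho\|_\rho\le1$.

**Assumption 3.** $\mathcal N(t):=\operatorname{tr}\big(\mathcal L(\mathcal L+t)^{-1}\big)\le3t^{-\gamma}$ for all $t>0$.

These are the assumptions of Lin and Cevher, with the quantities that enter their constants normalized. As in their work, $N=mn$ and
$$m\le N^\beta,\qquad 0\le\beta<\frac{2\zeta+\gamma-1}{2\zeta+\gamma}.\tag{1}$$
We assume (1) throughout and put
$$\lambda=N^{-1/(2\zeta+\gamma)},\qquad \varepsilon=1-\beta-\frac1{2\zeta+\gamma}>0 .$$
The optimal rate is then $\lambda^{2\zeta}$, and $n\lambda\ge N^\varepsilon$. Unless stated otherwise, constants depend only on $\zeta,\gamma,\beta$, and $N$ exceeds such a constant.

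## 3 Distributed Learning with Adaptive Stochastic Gradient Methods

We first define the algorithm, and then state the results with some comments.

### 3.1 Distributed SGM with a Rule

**Algorithm 1.** The inputs are a number of machines $m$, a cap $b\in[n]$, a number of iterations $T$, and a rule.

1. Split the sample into $m$ parts of size $n$.
2. On each part $\mathbf z=(x_i,y_i)_{i\le n}$, start from $f_1=0$. At iteration $t\in[T]$, the rule chooses $\eta_t\in\mathbb R$ and $b_t\in[b]$. Then draw $i_1,\dots,i_{b_t}$ independently and uniformly from $[n]$, and set
$$f_{t+1}=f_t-\frac{\eta_t}{b_t}\sum_{l=1}^{b_t}\big(f_t(x_{i_l})-y_{i_l}\big)K_{x_{i_l}} .$$
3. Output the average $\bar f$ of the $m$ functions $f_{T+1}$.

A *rule* is any measurable way of computing $(\eta_t,b_t)$ from the local sample, a private random seed, and the indices drawn before iteration $t$. All machines use the same rule, with independent seeds.

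This definition covers local cross-validation, step-sizes computed from the spectrum of the local kernel matrix, step-sizes computed from past gradients, and data-driven stopping (take $\eta_t=0$). A *schedule* is a rule whose values are fixed in advance. The algorithm of Lin and Cevher is a schedule with $b_t=b$.

### 3.2 Iteration Complexity of Distributed SGM

We begin with the basic case, in which $f_\rho\in H$ and no capacity assumption is made.

**Corollary 1.** *Let $\zeta=1/2$, $\gamma=1$ and $b\le n/\log^{C_0}N$. The least number of iterations with which some rule has risk $O(N^{-1/2})$ on $\mathcal P$ is, up to a logarithmic factor,*
$$n/b+N^{1/4}\sqrt{n/b}.$$

This is a special case of the next two theorems. Define
$$T_*(b)=\frac nb+\sqrt{\frac n{b\lambda}} .$$

**Theorem 1.** *There are constants $c_0,C_0>0$ with the following property. For every $L\in[\log N,N^{c_0}]$ there is a finite family of problems in $\mathcal P$, all with the same kernel and the same marginal, such that if*
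$$b\le n/L^{C_0}\qquad\text{and}\qquad T\le T_*(b)/L^{C_0},$$
*then every rule satisfies, on some member of the family,*
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\ge\frac1{16}\Big(\frac LN\Big)^{\frac{2\zeta}{2\zeta+\gamma}} .$$

The family is chosen before the rule, so the rule may be designed for its kernel and marginal. With $L=\log N$, the theorem shows that $T_*(b)/\log^{C_0}N$ iterations do not give the optimal rate. With $L$ a small power of $N$, it shows that a polynomial saving in iterations costs a polynomial factor in risk.

**Theorem 2.** *If $\zeta>1$, assume in addition that $n\ge\lambda^{-\max(2,2\zeta-1)}$. For every $b\in[n]$ there is a schedule with positive step-sizes such that*
$$T\le CT_*(b),\qquad\sum_{t\le T}b_t\le n+T\le Cn,\qquad \sup_{\mathcal P}\mathbb E\|\bar f-f_\rho\|_\rho^2\le CN^{-\frac{2\zeta}{2\zeta+\gamma}} .$$
*The risk bound remains true if every $b_t$ is raised to $b$.*

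We add three comments.

First, the extra condition for $\zeta>1$ comes from the bias estimate of Lin and Cevher. It always holds for $m=1$. Thus the two theorems also settle the question on a single machine, for every $\zeta$ with $2\zeta+\gamma>1$.

Second, the theorems measure the room left in the configurations of Lin and Cevher. For $b=1$ they use $n\lambda^{\gamma-1}$ iterations, while $T_*\asymp n$. For $b\asymp n\lambda^\gamma$ they use $\lambda^{-1}\log N$ iterations, while $T_*\asymp\lambda^{-(1+\gamma)/2}$. When $\gamma=1$, no rule improves either count by more than a logarithmic factor. When $\gamma<1$, both improve by a power of $N$.

Third, $T_*(b)\ge\lambda^{-1/2}$ for every $b$. So no cap covered by Theorem 1 allows substantially fewer than $N^{1/(4\zeta+2\gamma)}$ iterations.

## 4 Distributed Learning with Exact Gradients

Distributed GM is Algorithm 1 with the mini-batch replaced by the whole local sample. For this method the last comment fails.

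**Theorem 3.** *Let $\zeta=1/2$. There are step-sizes, computed on each machine from its own inputs, with which distributed GM has risk at most $C\lambda^{2\zeta}$ on $\mathcal P$ after $C\lambda^{-\gamma/(1+2\gamma)}$ iterations.*

For $\gamma=1$, exact gradients need $O(N^{1/6})$ iterations, whereas mini-batches of size $n/\mathrm{polylog}\,N$ need about $N^{1/4}$. The polynomial behind Theorem 3 is standard in the analysis of conjugate gradients; see Velikanov and Yarotsky (2024) for power-law spectra. We include the result to show that Theorem 1 cannot be proved by counting degrees of polynomials.

## 5 Discussion

Table 1 collects the costs per machine.

| Result | Parameters | Mini-batch | Iterations | Passes |
|---|---|---|---|---|
| Lin and Cevher, choice 3 | constant | $1$ | $n\lambda^{\gamma-1}$ | $\lambda^{\gamma-1}$ |
| Lin and Cevher, choice 4 | constant | $n\lambda^\gamma$ | $\lambda^{-1}\log N$ | $\lambda^{\gamma-1}\log N$ |
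| Theorem 2 | schedule | at most $b$ | $T_*(b)$ | $O(1)$ |
| Theorem 1 | any rule | at most $b$ | $\ge T_*(b)/\log^{C_0}N$ | any |
| Theorem 3 ($\zeta=1/2$) | data-dependent | exact gradient | $\lambda^{-\gamma/(1+2\gamma)}$ | $\lambda^{-\gamma/(1+2\gamma)}$ |

*Table 1. Costs of reaching the rate $\lambda^{2\zeta}$. The first two rows reach $\lambda^{2\zeta}\log N$.*

We first review statistical results for SGM. Averaging and mini-batching were analysed by Dieuleveut and Bach (2016), Jain et al. (2018) and Mücke et al. (2019). Li et al. (2026) proved that power decay gives the last iterate of one-pass SGM the optimal rate without a logarithm, under a hypercontractivity assumption. Our schedule borrows this decay profile. Wang et al. (2026) and Bordelon and Mori (2026) optimize mini-batch sizes, and the latter allocate samples in proportion to the influence of a step, as we do. All these works keep the step-sizes bounded. The sum of the step-sizes then needs order $\lambda^{-1}$ iterations to reach $\lambda^{-1}$.

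We next review long steps. Chebyshev step-sizes go back to Young (1953), and their stable ordering to Lebedev and Finogenov (1971). Agarwal et al. (2021) bound the partial products of this ordering, and our Lemma 4 is a variant of their estimates. Nesting short steps between long ones resembles the method of Kelner et al. (2022). Stochastic counterparts of the silver step-sizes of Altschuler and Parrilo (2023) are studied by Bai and Zhou (2026), and optimal stochastic schedules by Grimmer and Shen (2026).

The closest lower bounds we know are in two recent papers. *The Sample Cost of Long Gradient Steps* (arXiv:2612.50733) allocates batches along long-step schedules and bounds their sample cost, also under feedback. Shen and Li (2026) show that feedback does not improve averaging or batching when the step-sizes are prescribed. They neutralize feedback by spreading the noise over many coordinates, an idea that also appears in Section 6.3. Both papers concern worst-case optimization with additive gradient noise. In Theorem 1 the spectrum is known and constrained by a capacity assumption, the noise comes from resampling a known data set, and the output is averaged over machines.

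The mechanism of Section 6.4 is related to the slowdown of conjugate gradients in finite precision, where each eigenvalue behaves like a small interval (Greenbaum, 1989; Musco et al., 2018). Logarithmic potentials were applied to step-sizes by Altschuler and Parrilo (2024). The integral in our Lemma 3 is familiar from the minimum modulus theorem for entire functions of order below $1/2$ (Boas, 1954).

Several questions remain. Theorem 1 loses a power of $\log N$ and does not cover caps between $n/\log^{C_0}N$ and $n$. Its hard family depends on $N$. It does not cover momentum, averaging of iterates, or line searches that see the current mini-batch.

## 6 Proofs for the Lower Bound

### 6.1 Notations

We work on one machine and omit its index. The symbol $\mathbb E_t$ denotes expectation given the local sample, the seed, and the draws before iteration $t$. Thus $\eta_t$ and $b_t$ are constants under $\mathbb E_t$. We write $\operatorname{av}_j$ for $D^{-1}\sum_{j=1}^D$, with $D$ defined below. The hypotheses of Theorem 1 imply $T\le N$.

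We use the bounded differences inequality (McDiarmid, 1989). If $W$ is a function of $k$ independent variables, and changing one of them changes $W$ by at most $d$, then
$$\mathbb E e^{s(W-\mathbb EW)}\le e^{s^2kd^2/8}\qquad(s\in\mathbb R).\tag{2}$$

### 6.2 The Hard Family and the Error Decomposition

Put
$$u=(L/N)^{1/(2\zeta+\gamma)},\quad D=\lfloor u^{-\gamma}/4\rfloor,\quad\nu=\frac n{4D},\quad M=\log^3N,\quad r_i=e^{i/M}.$$
Let $J$ be the largest integer with $ur_J\le(\log N)^{-5/\gamma}$, and let $p=1/(4J)$. Then $1\le J\le\log^4N$, $\nu\ge N^\varepsilon$ and $mu^{2\zeta}\le2L/\nu$. We take $c_0$ so small that
$$L^5\le\nu/16,\qquad \log N/\sqrt D\le L^{-4},\qquad L^2\le N^{\varepsilon/2}.$$

The space $X$ is a disjoint union of the following components. The kernel vanishes between different components.

- One point of mass $1/2$, with $K=1$ and $y=0$.
- *Atoms* $j\in[D]$, each of mass $1/(4D)$, with $K(j,j)=4Du$. At atom $j$ the output is $\pm1$, with mean $\theta_j\in\{\pm u^\zeta\}$.
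- *Segments* $i=0,\dots,J-1$, each a copy of $[0,1]$ with uniformly distributed mass $p$. On segment $i$,
$$K(x,x')=\frac{ur_i}p\sqrt{(1+x/N)(1+x'/N)},\qquad y=u^\zeta\sqrt{1+x/N}.$$

The family is indexed by $\theta$, and Assumption 1 holds for large $N$. The nonzero eigenvalues of $\mathcal L$ are $1/2$, the number $u$ repeated $D$ times, and the numbers $ur_i(1+\frac1{2N})$. Their $\gamma$-th powers sum to at most $3$. Since $s/(1+s)\le s^\gamma$, Assumption 3 follows. Finally $\|\mathcal L^{-\zeta}f_\rho\|_\rho^2\le\frac14+\frac12$, which gives Assumption 2.

For the rest of this section we suppose, for a contradiction, that some rule has risk less than $u^{2\zeta}/16$ for every $\theta$. Given $\theta$, the local outputs are i.i.d. copies of $f_{T+1}$. The risk is therefore the squared bias plus $1/m$ times the local variance, and so
$$\|\mathbb E_\theta f_{T+1}-f_\rho\|_\rho^2\le\frac{u^{2\zeta}}{16},\qquad\mathbb E_\theta\|f_{T+1}-f_\rho\|_\rho^2\le\frac{mu^{2\zeta}}{16}.\tag{3}$$

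From now on $\theta$ is uniformly random. Let $n_j$ be the number of local samples at atom $j$, and let $S_j$ be the sum of their outputs. Let $n_i'$ be the number of local samples in segment $i$. By the Chernoff and Hoeffding bounds, the event
$$\mathcal G=\Big\{\tfrac\nu2\le n_j\le2\nu,\ \ |S_j|\le10\sqrt{L\nu},\ \ |n_i'/n-p|\le n^{-1/3}\ \text{ for all }i,j\Big\}$$
has probability at least $1-N^{-4}$.

The proof has two parts. On the atoms, (3) forces the rule to spread a large total step over many samples. On the segments, (3) forces it to spend about $\sqrt{|\eta|}$ iterations for each step of size $\eta$. These two demands are incompatible.

### 6.3 Estimating Progress on the Atoms

Put $\alpha_t=4u|\eta_t|$.

**Proposition 1.** *With probability at least $c/L^2$, there is a set $I_0\subseteq[T]$ such that*
$$\sum_{t\in I_0}\alpha_t\ge L^{-4},\qquad\sum_{t\in I_0}\frac{\alpha_t^2}{b_t}\le\frac{4L^5}n.\tag{4}$$

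A rule can create large values at a few atoms and remove them later, so the Euclidean norm of the iterate does not concentrate. We use bounded statistics instead. Put
$$\ell=L^{5/2}/\sqrt\nu\le\tfrac14,\qquad\delta=L^{-4},\qquad q_t(j)=f_t(j)/\ell .$$
Let $\psi(q)=1-\cos(|q|\wedge\pi)$. Let $\phi(q)=\sin q$ for $|q|\le\pi/2$, and $\phi(q)=\operatorname{sign}q$ otherwise. Both functions are $1$-Lipschitz. Their derivatives are $1$-Lipschitz and vanish outside $[-\pi,\pi]$. Define
$$w_j=\frac{\mathbb E[\theta_j\mid\mathbf z]}{20u^{2\zeta}\sqrt{L\nu}},\qquad\Psi_t=\operatorname{av}_j\psi(q_t(j)),\qquad\Phi_t=\operatorname{av}_jw_j\phi(q_t(j)).$$
By Bayes' formula, $\mathbb E[\theta_j\mid\mathbf z]=u^\zeta\tanh(S_j\operatorname{artanh}u^\zeta)$, which has modulus at most $2u^{2\zeta}|S_j|$. Hence $|w_j|\le1$ on $\mathcal G$, and $|w_j|\le N$ always.

For each iteration put
$$a_t=\frac{4Du\eta_t}{b_t},\qquad s_t=\frac{|a_t|}\ell,\qquad\sigma_t=s_t^2\wedge1,\qquad v_t=\frac{b_t\sigma_t}D,\qquad\bar\alpha_t=\alpha_t\mathbf 1_{\{s_t\le1\}}.$$
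Note that $\alpha_t=|a_t|b_t/D$.

**Lemma 1.** *Fix a local sample in $\mathcal G$, and let $F$ be $\Psi$ or $\Phi$. Then $F_{t+1}-F_t=W_t+E_t$, where:*

1. *$|E_t|\le C\bar\alpha_t$ and $|\mathbb E_tW_t|\le C(v_t+\bar\alpha_t)$. Changing one draw changes $W_t$ by at most $6\sqrt{\sigma_t}/D$.*
2. *If $F=\Psi$ and $v_t\le1$, then $\mathbb E_tW_t\ge(c-C\Psi_t)v_t-C\bar\alpha_t$.*

*Moreover, with conditional probability at least $1-N^{-2}$,*
$$\Psi_{t+1}\ge c(v_t\wedge1)-C\delta.\tag{5}$$

*Proof.* We drop the index $t$, except in $b_t$, and mark updated values by a prime. A draw falls on atom $j$ with probability $p_j=n_j/n\in[\frac1{8D},\frac1{2D}]$. Its output then has mean $\bar y_j=S_j/n_j$, and $|\bar y_j|\le\ell$. If $\xi_j$ draws fall on $j$ and their outputs sum to $Y_j$, then
$$q'(j)=(1-a\xi_j)q(j)+aY_j/\ell .$$
Given $\xi=(\xi_j)$, the variables $q'(j)$ are independent. We have $\psi(q)\ge1-\cos(q/(s\vee1))$. The conditional characteristic function of $q'(j)$ at $1/(s\vee1)$ has modulus $\big(1-(1-\bar y_j^2)\sin^2(s\wedge1)\big)^{\xi_j/2}$. Therefore
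$$\mathbb E_t[\psi(q'(j))\mid\xi]\ge1-(1-\sigma/4)^{\xi_j}.\tag{6}$$

**Proof of (5).** We may assume $\sigma>0$. By (2) and (6), with conditional probability at least $1-N^{-3}$,
$$\Psi'\ge\operatorname{av}_j\big[1-(1-\sigma/4)^{\xi_j}\big]-C\delta .$$
The average can only decrease if we count just the first $b'=b_t\wedge\lceil D/\sigma\rceil$ draws. Its mean is then $\operatorname{av}_j[1-(1-p_j\sigma/4)^{b'}]\ge c(v\wedge1)$. One draw changes it by at most $\sigma/D$, and $b'\sigma^2/D^2\le2/D$. A second application of (2) gives (5).

**The case $s>1$.** Take $E=0$. Changing a draw affects at most two atoms, and each atom is hit with probability at most $b_t/D=v$. This proves Part 1. If $v\le1$, each atom is hit with probability at least $cv$. Then (6) gives $\mathbb E_t\psi(q')-\psi(q)\ge(c-\psi(q))v$, which proves Part 2.

**The case $s\le1$.** Let $W$ collect the increments of the atoms with $|f(j)|\le2$, and let $E$ collect the others.

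If $|f(j)|>2$ and $|a|\xi_j\le1/3$, then $f'(j)$ has the sign of $f(j)$ and $|f'(j)|>1\ge\pi\ell$. The increment of such an atom is zero. At most $3|a|b_t=3\alpha D$ atoms have $|a|\xi_j>1/3$, so $|E|\le6\alpha$.

Now let $|f(j)|\le2$. Each draw contributes at most $3s$ to $|q'-q|$, which gives the bound on differences. The variance of $q'-q$ is at most $9v$, and its mean $e$ satisfies $|e|\le\alpha(1+|q|)/2$. For $\varphi\in\{\psi,\phi\}$, Taylor's formula gives
$$|\mathbb E_t\varphi(q')-\varphi(q+e)|\le9v/2 .$$
We also have $|\varphi(q+e)-\varphi(q)|\le C\alpha$. This is clear if $\alpha\ge1$ or $|q|\le2\pi+1$, and otherwise the difference is zero. Part 1 follows.

For Part 2, an atom with $|q|>\pi$ has $\psi(q)=2$, so the bounds just proved suffice for it. Let $|q|\le\pi$. Then
$$\psi(q')\ge1-\cos(q+aY_j/\ell)-\pi|a|\xi_j,$$
$$\mathbb E_te^{\mathrm iaY_j/\ell}=\big(1-p_j(1-\cos s)\pm \mathrm ip_j\bar y_j\sin s\big)^{b_t}.$$
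The last number is within $b_tp_j\ell s\le\alpha$ of $\varrho=(1-p_j(1-\cos s))^{b_t}$. Hence
$$\mathbb E_t\psi(q')-\psi(q)\ge(1-\varrho)(1-\psi(q))-C\alpha .$$
Since $cv\le1-\varrho\le v$ when $v\le1$, Part 2 follows. ∎

For an interval $I\subseteq[T]$, put $V_I=\sum_Iv_t$ and $A_I=\sum_I\bar\alpha_t$. Let $\mathcal W$ be the event that some interval has $V_I\le1$ and $A_I\ge\delta$.

**Lemma 2.** *Outside $\mathcal G^c\cup\mathcal W$ and an event of probability $C/N$, we have $|\Phi_{T+1}|\le C(\Psi_{T+1}+\delta)$.*

*Proof.* By (2) and Lemma 1, for each fixed interval $I$,
$$\mathbb E\exp\Big(\pm\sqrt D\sum_I(W_t-\mathbb E_tW_t)-5V_I\Big)\le1 .$$
Take a union bound over the intervals, the signs and the two statistics. With probability $1-C/N$, all these martingale sums have modulus at most $C(V_I+\log N)/\sqrt D$, and (5) holds for every $t$.

Outside $\mathcal W$, every interval $I=[t_0,t_1]$ with $V_I\le1$ has $A_I<\delta$. So there are constants $c_1\le1\le C_1$ such that, for all such intervals and all $t$:

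- (a) $|F_{t_1+1}-F_{t_0}|\le C_1(V_I+\delta)$ for $F\in\{\Psi,\Phi\}$;
- (b) if $\Psi_t\le c_1$ throughout $I$, then $\Psi_{t_1+1}\ge c_1V_I-C_1\delta$;
- (c) $\Psi_{t+1}\ge c_1(v_t\wedge1)-C_1\delta$.

Write $V=V_{[T]}$. We claim that
$$\Psi_{T+1}\ge c(V\wedge1)-C\delta.\tag{7}$$
Let $c_2=c_1/(4C_1)$. Let $I=[t_0,T]$ be the longest terminal interval, possibly empty, with $V_I\le c_2^2$. If $t_0>1$ and $v_{t_0-1}>c_2$, then (c) and (a) give $\Psi_{T+1}\ge c_1c_2/2-2C_1\delta$.

Otherwise, enlarge $I$ by the index $t_0-1$ if $t_0>1$. Then $V\wedge c_2^2\le V_I\le2c_2$. If $\Psi_t>c_1$ for some $t\in I$, then (a) gives $\Psi_{T+1}\ge c_1/2-C_1\delta$. If not, (b) applies. This proves (7).

Finally, $\Phi_1=0$ and $|\Phi_{T+1}|\le1$. So (a) gives $|\Phi_{T+1}|\le C_1\big((V\wedge1)+\delta\big)$, and (7) completes the proof. ∎

*Proof of Proposition 1.* The atoms have total mass $1/4$. By (3),
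$$\mathbb E\operatorname{av}_j\theta_jf_{T+1}(j)\ge u^{2\zeta}/2,\qquad\mathbb E\operatorname{av}_jf_{T+1}(j)^2\le3mu^{2\zeta}\le6L/\nu .$$
Given $\mathbf z$, the run is independent of $\theta$. Writing $q=q_{T+1}$, we obtain
$$\mathbb E\operatorname{av}_jw_jq(j)\ge\frac1{40L^3},\qquad\mathbb E\operatorname{av}_jq(j)^2\le\frac6{L^4}.$$
We have $|q-\phi(q)|\le q^2$ and $\psi(q)\le q^2$. So on the event where Lemma 2 applies,
$$\operatorname{av}_jw_jq(j)\le C\big(\operatorname{av}_jq(j)^2+\delta\big).$$
On the complement we use the Cauchy–Schwarz inequality and the two bounds on $w_j$. This gives
$$\frac1{40L^3}\le\frac C{L^4}+\frac{\sqrt6}{L^2}\sqrt{\Pr(\mathcal W)+C/N}.$$
Since $L\ge\log N$ is large, $\Pr(\mathcal W)\ge c/L^2$.

On $\mathcal W$, take an interval witnessing the event, and let $I_0$ consist of its indices with $s_t\le1$. For these indices $\alpha_t^2/b_t=\ell^2v_t/D=4L^5v_t/n$. This proves (4). ∎

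### 6.4 Estimating the Cost of Long Steps

**Proposition 2.** *With probability at least $1-8J^2T/n-4/N$,*
$$\sum_{t\le T}\sqrt{(u|\eta_t|)\wedge1}\le(\log N)^{C}\big(1+T\sqrt u\big).$$

The proof tracks a weighted sum of the logarithms of the errors on the segments. Put
$$\kappa=\frac12-\frac1{\log N},\quad B=6\log N,\quad\omega_i=\int_{r_i}^{r_{i+1}}r^{-\kappa-1}dr,\quad Y(w)=(w\wedge1)^\kappa .$$
Let $g(x)$ be $\log|1-x|$ clipped to $[-B,B]$. Let $g_*(x)$ be the minimum of $g$ on $[e^{-1/M}x,e^{1/M}x]$. Direct estimates give, for $x,w\ge0$,
$$|g(x)|\le2B(x\wedge1),\qquad\sum_i\omega_i\big((wr_i)\wedge1\big)\le CY(w).\tag{8}$$

The next lemma says that, for these weights, a long step amplifies more than it contracts.

**Lemma 3.** *For all $w\ge0$,*
$$\sum_{i<J}\omega_ig_*(wr_i)\ge\frac{Y(w)}{2\log N}-(\log N)^C\sqrt u .$$

*Proof.* We may assume $w>0$. We use the classical integral
$$\int_0^\infty\log|1-x|\,x^{-\kappa-1}dx=\frac\pi\kappa\cot\pi\kappa\qquad(0<\kappa<1).$$
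For our $\kappa$ its value exceeds $2/\log N$, and clipping lowers it by at most $CN^{-2}$. It follows that
$$\int_1^\infty g(wr)r^{-\kappa-1}dr=w^\kappa\int_w^\infty g(x)x^{-\kappa-1}dx\ge\frac{Y(w)}{\log N}.$$
For $w\le2$ this holds because $g\le0$ on $[0,2]$. For $w>2$ it holds because $g(wr)\ge0$ for $r\ge1$ and $g(wr)\ge1$ for $r\ge2$.

Cutting the integral at $r_J$ costs at most $Br_J^{-\kappa}/\kappa\le(\log N)^C\sqrt u$.

For $r\in[r_i,r_{i+1}]$ we have
$$g_*(wr_i)\ge g(wr)-\int_{|\log(x/(wr))|\le2/M}|g'(x)|\,dx .$$
By Fubini's theorem, passing from the integral to the sum costs at most
$$\frac CM\int_0^\infty|g'(x)|\big(1\wedge(w/x)^\kappa\big)dx\le\frac{CB}MY(w).$$
Here we used that $|g'|\le2$ on $[0,1/2]$ and that $g$ has total variation $3B$. Since $B/M=6/\log^2N$, the lemma follows. ∎

*Proof of Proposition 2.* The outputs on the segments are noiseless. So on segment $i$ we have $f_\rho-f_{T+1}=Z_if_\rho$, where
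$$Z_i=\prod_{t\le T}(1-\eta_tur_i\chi_{t,i}),\qquad\chi_{t,i}=\frac1{pb_t}\sum(1+x/N)\in[0,8J].$$
The last sum runs over the draws of iteration $t$ that fall in segment $i$. By (3) and Markov's inequality, $\max_i|Z_i|\le N^C$ with probability at least $1-1/N$.

**No step cancels an error exactly.** With probability at least $1-1/N$, the sample points within each segment are $N^{-3}$-separated. Fix such a sample in $\mathcal G$, and fix $t$ and $i$. If no draw falls in segment $i$, the factor equals $1$.

Otherwise, condition on which draws fall there and on the values of all but one of them. Then $\chi_{t,i}$ is uniform on $n_i'$ values, and any two of them differ by a factor of at least $1+N^{-5}/2$. At most one of these values satisfies
$$\big|1-|\eta_t|ur_i\chi_{t,i}\big|<N^{-6}.$$
Since $n_i'\ge n/(8J)$, this happens for some pair $(t,i)$ with probability at most $8J^2T/n$.

Put $X_t=\sum_i\omega_ig(u|\eta_t|r_i\chi_{t,i})$. Note that $|1-x|\ge\big|1-|x|\big|$ for real $x$. Outside the exceptional events, we therefore have
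$$\sum_tX_t\le\sum_i\omega_i\log|Z_i|\le C\log N.\tag{9}$$

**The drift of $X_t$.** Let $\chi\sim\mathrm{Bin}(b_t,p)/(pb_t)$. For each $i$, the conditional law of $\chi_{t,i}$ can be coupled with that of $\chi$ so that
$$e^{-1/M}\chi\le\chi_{t,i}\le e^{1/M}\chi$$
except with probability $n^{-1/12}$. Indeed, if $b_t\le n^{1/4}$, the two binomial counts can be made equal except with probability $b_tn^{-1/3}$. If $b_t>n^{1/4}$, Chebyshev's inequality puts both variables within $1/(4M)$ of $1$ with the required probability.

Write $Y_t=Y(u|\eta_t|)$. By (8), $|X_t|\le CBJY_t$ and
$$\mathbb E_tX_t\ge\mathbb E_\chi\sum_i\omega_ig_*(u|\eta_t|\chi r_i)-CBJn^{-1/12}Y_t .$$
Since $\mathbb E\chi=1$ and $\chi\le1/p$,
$$\mathbb E_\chi Y(u|\eta_t|\chi)\ge Y_t\,\mathbb E(\chi\wedge1)\ge pY_t .$$
Lemma 3 now gives, for some $Q=(\log N)^C$,
$$|X_t|\le QY_t,\qquad\mathbb E_tX_t\ge Y_t/Q-Q\sqrt u .$$

**Summing the drifts.** Take $s=1/(2Q^3)$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $Y_t\le1$, we get
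$$\mathbb E_te^{-sX_t}\le\exp\big(-sY_t/(2Q)+sQ\sqrt u\big).$$
Apply Markov's inequality to the res<br>ulting supermartingale. With probability at least $1-1/N$,
$$\frac1{2Q}\sum_tY_t\le\sum_tX_t+QT\sqrt u+2Q^3\log N .$$
Combining this with (9) and $Y(w)\ge\sqrt{w\wedge1}$ proves the proposition. ∎

### 6.5 Deriving the Lower Bound

*Proof of Theorem 1.* Write $k=n/b\ge L^{C_0}$. Let $C$ be the exponent in Proposition 2, and take $C_0=2C+20$. The event (4) has positive probability. On it, the Cauchy–Schwarz inequality gives
$$bT\ge\sum_{I_0}b_t\ge\frac n{4L^{13}} .$$
If $k\ge1/\lambda$, then $T\le2k/L^{C_0}$, which is a contradiction.

So suppose that $k<1/\lambda$. Then $T\le2\sqrt{k/\lambda}/L^{C_0}\le nN^{-\varepsilon}$. The exceptional event of Proposition 2 thus has smaller probability than the event of Proposition 1. Hence both conclusions hold for some outcome.

For this outcome, (4) gives $\sum_{I_0}\alpha_t^2\le4L^5/k\le1$. By Hölder's inequality,
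$$\sum_{I_0}\sqrt{\alpha_t}\ge\Big(\sum_{I_0}\alpha_t\Big)^{3/2}\Big(\sum_{I_0}\alpha_t^2\Big)^{-1/2}\ge\frac{\sqrt k}{2L^9}.$$
On $I_0$ we have $u|\eta_t|=\alpha_t/4\le1$. Also $u\le L\lambda$. Proposition 2 therefore yields
$$\frac{\sqrt k}{4L^9}\le L^C\big(1+2\sqrt k\,L^{1/2-C_0}\big).$$
For large $N$ this is impossible, since $\sqrt k\ge L^{C+10}$. ∎

## Appendix A. Proofs for the Schedule

We show that $O(\sqrt h)$ stochastic steps can imitate one implicit step of size $h$, in both mean and variance. We then concatenate such blocks and estimate the total error. The notation of Section 6 is no longer in force, and all suprema are over $u\in[0,1]$.

### A.1 Preliminaries

Let $A=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$ be the local covariance operator. We use two results of Lin and Cevher (2018).

**Fact 1** (their Theorem 2, with $\tilde\lambda=\lambda$). Let $G:[0,1]\to[0,\infty)$ be a deterministic function satisfying
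$$u^aG(u)\le E\lambda^{a-1}\ \ (0\le a\le1),\qquad u^a|1-uG(u)|\le E\lambda^a\ \ (0\le a\le\zeta\vee1).$$
Under the hypotheses of our Theorem 2, the average over the machines of $G(A)\frac1n\sum_iy_iK_{x_i}$ has risk at most $C\lambda^{2\zeta}$. Here $C$ also depends on $E$.

**Fact 2** (the operator Bernstein inequality in their Section 6.3). With probability at least $1-\delta$,
$$\|(\mathcal T+\lambda)^{-1/2}(\mathcal T-A)(\mathcal T+\lambda)^{-1/2}\|\le\frac{4t}{3n\lambda}+\sqrt{\frac{2t}{n\lambda}},\qquad t=\log\frac{4(\mathcal N(\lambda)+1)}{\delta\|\mathcal T\|}.$$

Since $n\lambda\ge N^\varepsilon$, the event
$$\mathcal A=\big\{\tfrac12(\mathcal T+\lambda)\preceq A+\lambda\preceq\tfrac32(\mathcal T+\lambda)\big\}$$
has probability at least $1-N^{-2}$.

For a set $I$ of steps, write $\Pi_I(u)=\prod_{k\in I}(1-\eta_ku)$. A *run* is a set of consecutive steps.

Let $F_0$ be the empty list. Let $F_{j+1}$ consist of the step $1$, followed by $F_j$ with each step $\eta$ replaced by the pair $(\eta_+,\eta_-)$, where $\eta_\pm=2\eta\pm2\sqrt{\eta^2-\eta}$. We have $\eta_++\eta_-=\eta_+\eta_-=4\eta$ and $1<\eta_-\le2\le\eta_+$. So $F_j$ has $2^j-1$ steps, all at least $1$, and their sum is $H_j=(4^j-1)/3$.

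**Lemma 4.** *On $[0,1]$, the full product of $F_j$ lies in $[0,(1+H_ju)^{-1}]$. The product over any terminal run has modulus at most $1$. The product over any run has modulus at most $1\vee H_ju$.*

*Proof.* We use induction on $j$. Put $q=4u(1-u)\in[0,1]$, so that $(1-\eta_+u)(1-\eta_-u)=1-\eta q$. The first claim follows from
$$\frac{1-u}{1+H_jq}\le\frac1{1+(4H_j+1)u}.$$
The second follows from $|1-\eta_-u|\le1$.

For the third, we show that a run $I$ immediately preceding a step $\eta$ of $F_j$ satisfies
$$|\Pi_I(u)|\le\frac{1\vee H_ju}{1\vee\eta u}.$$
This is trivial for the first step. Consider a run of $F_{j+1}$ that precedes $\eta_+$. Its product is that of a run of $F_j$ preceding $\eta$, evaluated at $q$, times a factor of modulus at most $1$. The displayed bound is nondecreasing in its argument, and $q\le4u$. So the product has modulus at most $(1\vee4H_ju)/(1\vee4\eta u)$.

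A run that precedes $\eta_-$ has at most one more factor, of modulus at most $1\vee\eta_+u$. Both cases now follow from $(1\vee\eta_+u)(1\vee\eta_-u)\le1\vee4\eta u$. ∎

### A.2 Stable Blocks

A *block* is a finite list of pairs $(\eta_k,b_k)$ of positive reals. Its *budget* is $\sum b_k$, and $P$ denotes its full product. A *path* is a nonempty increasing sequence $\pi=(k_1,\dots,k_j)$ of its indices. Put
$$\mu(k,l)=\sup u\,\Pi_{(k,l)}(u)^2,\qquad\operatorname{wt}(\pi)=\prod_{i\le j}\frac{\eta_{k_i}^2}{b_{k_i}}\prod_{i<j}\mu(k_i,k_{i+1}),$$
where $(k,l)$ is the run strictly between $k$ and $l$. For $h\ge0$, put
$$\operatorname{in}_k=\sup(1+hu)^{3/2}\Pi_{<k}^2,\qquad\operatorname{out}_k=\sup(1+hu)^{3/2}\Pi_{>k}^2,$$
$$\Gamma_h=\sum_\pi\operatorname{in}_{k_1}\operatorname{wt}(\pi)\operatorname{out}_{k_j}.$$
The quantity $\Gamma_h$ accounts for all the ways in which sampling noise is created and fed back inside the block.

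**Lemma 5.** *Let a block be the concatenation of $q$ pieces with products $P_s$. Given $h_1,\dots,h_q\ge0$, let $\Gamma^s$ be the value of $\Gamma_{h_s}$ for piece $s$, and put $\omega_s=(1+h_su)^{-3/2}$. Define*
$$\operatorname{In}_s=\sup(1+hu)^{3/2}\omega_s\prod_{i<s}P_i^2,\qquad\operatorname{Out}_s=\sup(1+hu)^{3/2}\omega_s\prod_{i>s}P_i^2,$$
$$\bar\mu(s,s')=\sup u\,\omega_s\omega_{s'}\prod_{s<i<s'}P_i^2 .$$
*Then*
$$\Gamma_h\le\sum_{s_1<\dots<s_j}\operatorname{In}_{s_1}\Gamma^{s_1}\bar\mu(s_1,s_2)\Gamma^{s_2}\cdots\Gamma^{s_j}\operatorname{Out}_{s_j}.$$
*In particular, suppose that $\operatorname{In}_s,\operatorname{Out}_s\le W$, $\Gamma^s\le G$, $\bar\mu\le\mu_0$ and $qG\mu_0\le1/2$. Then*
$$\Gamma_h\le\sum_s\operatorname{In}_s\Gamma^s\operatorname{Out}_s+2W^2q^2G^2\mu_0.\tag{10}$$

*Proof.* For an index $k$ in piece $s$, compute $\operatorname{in}_k$ and $\operatorname{out}_k$ within that piece, with parameter $h_s$. The squared products over the parts of the piece before and after $k$ are at most $\operatorname{in}_k\omega_s$ and $\operatorname{out}_k\omega_s$. Hence
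$$\mu(k,l)\le\operatorname{out}_k\,\bar\mu(s,s')\operatorname{in}_l$$
when $l$ lies in a later piece $s'$. The two end weights of a path factor in the same way. Group the indices of each path by piece and sum within the pieces. This gives the first bound, and a geometric series gives (10). ∎

**Proposition 3.** *For every integer $d\ge1$ there is a constant $C_d$ with the following property. Let $h,b>0$, with $h\le1$ or $b\ge C_dh^{1+8/d}$. Then there is a block with at most $C_d(1+\sqrt h)$ steps and budget at most $b$ such that*
$$\sum\eta_k\le C_dh,\qquad|P(u)|\le\frac1{1+hu}\ \text{ on }[0,1],\qquad\Gamma_h\le\frac{C_dh^2}b .$$

*Proof.* For $h\le1$, take the single pair $(h,b)$, which has $\Gamma_h\le8h^2/b$.

For $h\ge1$, let $\mathcal S(h,M,\Lambda)$ be the following statement: for every $b\ge\Lambda h$, some block of budget at most $b$ has at most $M\sqrt h$ steps and satisfies
$$\sum\eta_k\le Mh,\qquad|P|\le(1+hu)^{-1},\qquad\Gamma_h\le Mh^2/b .$$
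Thus $\mathcal S(1,8,\Lambda)$ holds for every $\Lambda>0$. We show that, for an absolute constant $C_*$ and all $M,r\ge1$,
$$\mathcal S(g,M,\Lambda)\ \text{ and }\ \Lambda\ge C_*Mr^8\quad\Longrightarrow\quad\mathcal S(rg,C_*M,350\Lambda).\tag{11}$$
Applying (11) $d$ times with $r=h^{1/d}$ proves the proposition. In the rest of this proof $C$ is absolute, $h=rg$ and $v=gu$.

**Construction.** Let $J$ be minimal with $H:=H_J\ge r$, so that $H\le5r$. Let $a_1,\dots,a_q$ be the list
$$F_1,F_1,F_2,F_2,\dots,F_J,F_J;\quad F_J,F_J,\dots,F_2,F_2,F_1,F_1 .$$
It has $q\le C\sqrt r$ steps. For $s$ in a copy of $F_j$, put $W_s=(H/H_j)^{3/4}$. Then
$$\sum_sa_sW_s=4H\sum_j(H_j/H)^{1/4}\le14H .$$

Given $b\ge350\Lambda h$, put $b_s=ba_sW_s/(70H)$, so that $b_s\ge\Lambda g$. Let $\mathbf d_s$ be the block supplied by $\mathcal S(g,M,\Lambda)$ for the budget $b_s$. The new block is the concatenation of the *units*
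$$U_s=\big(\mathbf d_s,\ \mathbf d_s,\ (a_sg,b_s),\ \mathbf d_s,\ \mathbf d_s\big).$$
Its budget is at most $5\sum b_s\le b$. It has at most $CM\sqrt h$ steps, and their sum is at most $CMh$.

**One unit.** Apply Lemma 5 to $U_s$, with overall parameter $g$ and piece parameters $(g,g,0,g,g)$. For each of the five pieces, one of $\operatorname{In},\operatorname{Out}$ is at most $1$ and the other is at most $a_s^2$. For the middle piece, both are at most $1$. Moreover $\bar\mu\le a_s^2/g$, because
$$u(1+v)^{-3}(1+a_sv)^2\le a_s^2/g,\qquad u(1+v)^{-3/2}\le1/g .$$
We have $b_s/g\ge\Lambda\ge50Ma_s^8$ when $C_*$ is large. So (10), with $G=Ma_s^2g^2/b_s$, gives
$$\Gamma_g(U_s)\le6Ma_s^2g^2/b_s.\tag{12}$$

**Products of units.** Let $Q(v)=\prod(1-a_sv)$ be the product over a run of $i\ge1$ indices. Suppose that $|(1+cv)Q(v)|\le C'$ on $[0,1]$, where $c\ge0$. Chebyshev's bound on the growth of a polynomial outside an interval gives
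$$|(1+cv)Q(v)|\le C'(4v)^{i+1}\le C'(1+v)^{4i}\qquad(v\ge1).$$
The $4i$ copies of the blocks $\mathbf d_s$ contribute a factor of modulus at most $(1+v)^{-4i}$. Hence the product of these $i$ units has modulus at most $C'/(1+cv)$ for all $u\in[0,1]$.

For $v\le1$ we have $1+H_jv\le4(1+H_{j-1}v)$. Lemma 4 and the preceding observation then give the following bounds on the moduli of products of units.

- The full product is at most $(1+Hv)^{-1}\le(1+hu)^{-1}$.
- The product over any run is at most $H$.
- Let $s$ lie in a copy of $F_j$ in the first half. The product after $s$ is at most $(1+Hv)^{-1}$. If $s>1$, the product before $s$ is at most $16(1+H_jv)^{-1}$.
- In the second half the same bounds hold with "before" and "after" exchanged, and with $s<q$ in place of $s>1$.

**All units.** Apply Lemma 5 to $U_1,\dots,U_q$, with overall parameter $h$ and all piece parameters equal to $g$. By the bounds above, one of $\operatorname{In}_s,\operatorname{Out}_s$ is at most $1$ and the other is at most $256W_s^2$. For $s=1$ and $s=q$, this uses $(1+rv)/(1+v)\le H$. Also $\bar\mu\le H^2/g$.

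By (12), the first term of (10) is at most
$$CMg^2\sum_s\frac{a_s^2W_s^2}{b_s}\le\frac{CMg^2H}b\sum_sa_sW_s\le\frac{CMh^2}b .$$
In the second term we may take $G=CMh^2/b$ and $W=Cr^{3/2}$. Then $G\mu_0\le CMr^3/\Lambda$, so $qG\mu_0\le1/2$. The second term is thus at most $G\cdot CMr^7/\Lambda\le G$. This proves (11). ∎

### A.3 The Schedule

Let $k=\lceil n/b\rceil\vee\lceil4\lceil\zeta\rceil/\gamma\rceil$. Put $z_s=1-(s-1)/k$ for $s\le k$, and $z_s=2^{k-s}/k$ for $s\ge k$. Let $q$ be the first index $s\ge k$ with $z_s^{2/\gamma}\le\lambda$, and reset $z_{q+1}=0$. Define
$$\Delta_s=z_s-z_{s+1},\qquad\tau_s=z_s^{2/\gamma}/\lambda,\qquad h_s=\tau_s-\tau_{s+1}.$$
Thus $\sum\Delta_s=1$, $\Delta_s\le1/k$ and $\sum h_s=1/\lambda$. By convexity, for $s\le s'\le q$,
$$h_s\le\frac{2\tau_s\Delta_s}{\gamma z_s}\le\frac{2\Delta_s}{\gamma\lambda},\qquad h_s+\dots+h_{s'}\ge\frac{\tau_s}{z_s}(\Delta_s+\dots+\Delta_{s'}).\tag{13}$$

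Fix an integer $d>8/\varepsilon$. For each $s\le q$, take the block of Proposition 3 with $h=h_s$ and budget $n\Delta_s$. This is allowed for large $N$, because $n\Delta_s/h_s\ge\gamma N^\varepsilon/2$ and $h_s\le N$.

The schedule is the concatenation of these blocks, with each $b_t$ rounded up. Then $b_t\le b$ and $\sum b_t\le n+T$. Since $h_s\le4^{k-s}/\lambda$ for $s\ge k$, and $q\le k+1+\log_2(1/\lambda)$,
$$T\le C\sum_{s\le q}\big(1+\sqrt{h_s}\big)\le C\big(k+\sqrt{k/\lambda}\big)\le CT_*(b)\le Cn .$$

Let $g_t$ be the iterates of local GM with the same step-sizes, and let $\bar g$ be the average of the functions $g_{T+1}$. Put $d_t=f_t-g_t$. Given the data, these differences are centered and independent across machines. Hence
$$\mathbb E\|\bar f-f_\rho\|_\rho^2=\mathbb E\|\bar g-f_\rho\|_\rho^2+\frac1m\mathbb E\|d_{T+1}\|_\rho^2.\tag{14}$$

### A.4 Estimating Bias and Sample Variance

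Let $P$ be the full product of the schedule. The filter of GM is $G(u)=(1-P(u))/u$.

By (13), each $h_s$ is at most $1/(2\lceil\zeta\rceil\lambda)$. So there are $\lceil\zeta\rceil$ disjoint groups of the $h_s$, each with sum at least this number. It follows that
$$|P(u)|\le\prod_s(1+h_su)^{-1}\le C(1+u/\lambda)^{-\lceil\zeta\rceil}.$$
Also $0\le uG(u)\le2$.

Let $\Sigma=\sum_t\eta_t\le C/\lambda$. For $u\le1/\Sigma$ we have $P(u)\ge1-u\Sigma$. So $G\le2\Sigma$ on all of $[0,1]$. Fact 1 now gives
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\le C\lambda^{2\zeta}.\tag{15}$$

### A.5 Estimating Computational Variance

**Proposition 4.** *We have $\mathbb E\|d_{T+1}\|_\rho^2\le C\lambda^{-\gamma}/n$. This remains true if any of the $b_t$ are increased.*

*Proof.* Condition on the local inputs $\mathbf x$. Write $K_i=K_{x_i}$, and put $e_{t,i}=\mathbb E[(f_t(x_i)-y_i)^2\mid\mathbf x]$. Below, $b_t$ denotes the value before rounding. All bounds hold whenever the actual mini-batch is at least this large.

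**Expansion in paths.** We have $d_{t+1}=(I-\eta_tA)d_t-\eta_t\xi_t$, where the centered mini-batch gradients $\xi_t$ are martingale differences. So for every bounded linear map $B$ depending only on $\mathbf x$,
$$\mathbb E[\|Bd_t\|^2\mid\mathbf x]\le\sum_{l<t}\frac{\eta_l^2}{b_l}\,\frac1n\sum_ie_{l,i}\|B\Pi_{(l,t)}(A)K_i\|^2.\tag{16}$$

Let $\mathbf K=(K(x_i,x_j)/n)_{i,j}$ and $\mathbf f=(f_\rho(x_i))_i$. The residual vector of $g_t$ is $-\Pi_{<t}(\mathbf K)\mathbf y$. Taking $B$ to be a point evaluation in (16), we obtain the entrywise inequality
$$e_t\le e_t'+e_t''+\sum_{l<t}\frac{\eta_l^2}{b_l}M_{l,t}\,e_l,$$
where
$$e'_{t,i}=\sup\Pi_{<t}^2,\qquad e''_{t,i}=(\Pi_{<t}(\mathbf K)\mathbf f)_i^2,\qquad(M_{l,t})_{ij}=\frac1n\langle K_i,\Pi_{(l,t)}(A)K_j\rangle^2 .$$
The matrix $M_{l,t}$ is symmetric and has nonnegative entries. Its row sums are $\langle K_i,A\Pi_{(l,t)}(A)^2K_i\rangle\le\mu(l,t)$. So its operator norm is at most $\mu(l,t)$ on both $\ell^\infty$ and $\ell^1$.

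Iterate the inequality, using $\ell^\infty$ for $e'$ and $\ell^1$ for $e''$. Put $R=\mathbb E[\|(A+\lambda)^{1/2}d_{T+1}\|_H^2\mid\mathbf x]$. Then (16) gives
$$R\le\sum_{\pi=(t_1,\dots,t_j)}\operatorname{wt}(\pi)\Big[\sup\Pi_{<t_1}^2\cdot\operatorname{tr}\big((A+\lambda)A\Pi_{>t_j}(A)^2\big)+\frac{\|\Pi_{<t_1}(\mathbf K)\mathbf f\|^2}n\cdot\sup(u+\lambda)\Pi_{>t_j}^2\Big].$$

**Grouping by blocks.** Let $t$ lie in block $s$, and compute $\operatorname{in}_t$ and $\operatorname{out}_t$ within that block. With $\varsigma_s=h_1+\dots+h_s$,
$$\Pi_{<t}^2\le\operatorname{in}_t(1+\varsigma_su)^{-1},\qquad\Pi_{>t}^2\le C\operatorname{out}_t(1+\tau_su)^{-2}.$$
The second bound uses $\tau_s\le C\tau_{s+1}$ for $s<q$, and $\tau_q\le1$. Define
$$\mathcal N_{\mathbf x}(t)=\operatorname{tr}\big(A(A+t)^{-1}\big),\qquad\mathcal R_{\mathbf x}(\varsigma)=\tfrac1n\mathbf f^\top(I+\varsigma\mathbf K)^{-1}\mathbf f .$$
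Group the paths as in Lemma 5, and use $\lambda\le1/\tau_s$. We get
$$R\le C\sum_{s_1<\dots<s_j}\Gamma^{s_1}\bar\mu(s_1,s_2)\cdots\Gamma^{s_j}\Big[\frac{\mathcal N_{\mathbf x}(1/\tau_{s_j})}{\tau_{s_j}^2}+\frac{\mathcal R_{\mathbf x}(\varsigma_{s_1})}{\tau_{s_j}}\Big].\tag{17}$$

Here $\Gamma^s\le Ch_s^2/(n\Delta_s)$ and $\bar\mu(s,s')\le(h_s+\dots+h_{s'})^{-1}$. By (13) and $z_s/\Delta_s\le k$,
$$\sum_{s'>s}\Gamma^s\bar\mu(s,s')\Delta_{s'}\le\frac{C\Delta_s}{n\lambda}\sum_{s'>s}\frac{\Delta_{s'}}{\Delta_s+\dots+\Delta_{s'}}\le\frac{C\log k}{n\lambda}\Delta_s\le\frac{\Delta_s}2.\tag{18}$$
Since $\tau_s^\gamma=\lambda^{-\gamma}z_s^2$ and $\tau_s\le z_s^2/\lambda$, (13) also gives
$$\Gamma^s\tau_s^{\gamma-2}\le\frac{C\lambda^{-\gamma}}n\Delta_s,\qquad\Gamma^s\tau_s^{-1}\le\frac C{n\lambda}\Delta_s.\tag{19}$$

**Averaging over the inputs.** The map $A\mapsto\operatorname{tr}(A(A+t)^{-1})$ is concave, so $\mathbb E\mathcal N_{\mathbf x}(1/\tau)\le3\tau^\gamma$. Next,
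$$\mathcal R_{\mathbf x}(\varsigma)=\min_{f\in H}\Big\{\frac1n\sum_i\big(f(x_i)-f_\rho(x_i)\big)^2+\frac{\|f\|_H^2}\varsigma\Big\}.$$
The expectation of a minimum is at most the minimum of the expectations. Using $2\zeta\ge1-\gamma$, we get
$$\mathbb E\mathcal R_{\mathbf x}(\varsigma)\le\langle f_\rho,(I+\varsigma\mathcal L)^{-1}f_\rho\rangle_\rho\le\varsigma^{\gamma-1}.$$

In (17), apply (19) to the last block of each path, and then apply (18) repeatedly. Since $\varsigma_s\ge(1-z_{s+1})/\lambda$,
$$\mathbb ER\le\frac{C\lambda^{-\gamma}}n\sum_s\Delta_s\big[1+(1-z_{s+1})^{\gamma-1}\big]\le\frac{C\lambda^{-\gamma}}n\Big(1+\frac1\gamma\Big).$$
The same calculation, with $\mathcal N_{\mathbf x}(1/\tau)\le\tau$ and $\mathcal R_{\mathbf x}\le1$, shows that $R\le C/(n\lambda)\le C$ almost surely.

Finally, $\mathcal T\preceq2(A+\lambda)$ on $\mathcal A$, and $\mathcal T\preceq N(A+\lambda)$ always. Therefore
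$$\mathbb E\|d_{T+1}\|_\rho^2\le2\,\mathbb ER+C/N\le C\lambda^{-\gamma}/n .\qquad∎$$

### A.6 Deriving Total Errors

*Proof of Theorem 2.* The bounds on $T$ and $\sum b_t$ were checked in Section A.3. Insert (15) and Proposition 4 into (14), and use $\lambda^{-\gamma}/N=\lambda^{2\zeta}$. ∎

## Appendix B. Proof for Exact Gradients

*Proof of Theorem 3.* Put $a=\lambda^{1/(1+2\gamma)}\ge\lambda$. On $\mathcal A$, the number of eigenvalues of $A$ above $a$ is at most the number of eigenvalues of $\mathcal T$ above $a/3$. The latter number is at most $2\mathcal N(a/3)\le18a^{-\gamma}$.

If $A$ has more than $18a^{-\gamma}$ eigenvalues above $a$, the machine sets all its step-sizes to zero. Otherwise it takes one step $1/\sigma$ for each eigenvalue $\sigma>a$. It then takes the steps of $F_J$ divided by $a$, where $J$ is minimal with $H_J\ge a/\lambda$. The number of steps is at most
$$C\big(a^{-\gamma}+\sqrt{a/\lambda}\big)\le C\lambda^{-\gamma/(1+2\gamma)},$$
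and their sum is at most $C/\lambda$.

In the second case, Lemma 4 gives $0\le P(u)\le(1+u/\lambda)^{-1}$ on the spectrum of $A$. In both cases, $G=(1-P)/u$ satisfies $uG(u)^2\le C/(u+\lambda)$ on that spectrum.

Since $\zeta=1/2$, we may regard $f_\rho$ as an element of $H$ of norm at most $1$. The step-sizes depend only on the inputs, so given the inputs the output noises remain independent and centered. By Jensen's inequality for the bias, the risk is at most
$$\mathbb E\|\mathcal T^{1/2}P(A)f_\rho\|_H^2+\frac1N\mathbb E\operatorname{tr}\big(\mathcal TG(A)^2A\big).$$
Splitting according to $\mathcal A$ and its complement, this is at most
$$2\lambda+N^{-2}+\frac CN\Big(\mathcal N(\lambda)+\frac1{N^2\lambda}\Big)\le C\lambda .\qquad∎$$
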